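# Price of Residual Correlations in Regime-Switching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated demands are often explained by a common factor, such as the weather, that moves among $q$ regimes. A planner estimates the one-step transition frequencies and the distribution of each demand in each regime, and then optimizes against the resulting hidden Markov model. We ask how much she can lose to the correlations that this model leaves out. For demands on finite ordered domains, and monotone costs with a cross-monotonic $\beta$-budget-balanced cost-sharing scheme, the loss against the distributionally robust optimum is at most a factor $C_\delta\,\beta\ln(2\beta)(2+\delta)^q$ for every $\delta>0$. The bound does not depend on the horizon, the number of demands, or any mixing time. Examples with time-varying transitions approach $\beta2^{q-2}$, so the base 2 is exact. The upper bound covers monotone submodular costs, metric facility location, and Steiner tree. For binary demands with known distributions on all windows of length $r+1$, the worst price over monotone submodular costs is $2^{(1+o(1))2^r}$.

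*Subject classifications:* stochastic optimization; correlation gap; cost sharing; overlapping marginals; Markov chains.

## 1. Introduction

An emergency planner who finds that calls arrive in bursts will look for a cause. She may classify days as calm, stormy, or icy, record how often each kind of day follows another, and estimate the demand of each district on each kind of day. These statistics do not determine a joint distribution. The usual way to complete them is to make the weather a Markov chain and the demands independent given the weather.

Agrawal, Ding, Saberi, and Ye (2012) studied a planner who knows only the marginal distributions and assumes independence. Her *price of correlations* (POC) is at most $e/(e-1)$ for monotone submodular costs (see also Calinescu et al. 2007). It is at most $2\beta$ for monotone costs with a cross-monotonic $\beta$-budget-balanced cost-sharing scheme. They name common triggers such as weather as a source of correlation. This suggests a question: does cost sharing still protect a planner who puts the trigger into her model?

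Conditioning on the weather does not settle the question, because the law of the weather sequence is itself unknown. We show that a guarantee independent of the horizon survives, and that asymptotically each additional regime doubles it.

Robust optimization with overlapping marginals has been studied through tractable reformulations, for example by Doan, Li, and Natarajan (2015). Padmanabhan and Natarajan (2021) compute tight bounds for sums of Bernoulli variables with given marginals on a tree and compare them with the conditionally independent model. For submodular objectives, Rohwedder and Zenklusen (2026) round fractional solutions on layered graphs to random paths. Their loss is linear in the horizon when pairs are used, and logarithmic when larger marginals are available.

The closest work on bounded state spaces that we know is Sonin's. He proved that a bounded martingale with boundedly many values at each time has a moving barrier that it crosses finitely often in expectation (Sonin 1987). He also established an extremal property of Markov chains for tail events (Sonin 1991). A fixed barrier need not exist (Gordon and Sonin 2009). Our Lemma 1 is a quantitative estimate in this tradition. Most of our work lies in passing from such hitting estimates to arbitrary costs with cost shares.

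### 1.1. Price of Residual Correlations

Let $\xi_1,\dots,\xi_n$ be demands in finite totally ordered sets $\Omega_1,\dots,\Omega_n$, and let $R_0,\dots,R_n\in\{1,\dots,q\}$ be regimes. The planner knows the law $p_i$ of each triple $(R_{i-1},\xi_i,R_i)$. These laws are consistent and may vary with $i$. Several demands on the same day are represented by consecutive indices during which the regime stays fixed.

Let $\mathcal P$ be the set of joint laws with these marginals. The *Markov model* is the member
$$\hat p(R,\xi)=p_1(R_0)\prod_{i=1}^n p_i(\xi_i,R_i\mid R_{i-1}).$$

**Definition 1.** For a cost $h(x,\xi)\ge0$, let $x_M$ minimize $\mathbb E_{\hat p}[h(x,\xi)]$ over the feasible decisions. Then
$$\mathrm{POC}=\frac{\max_{p\in\mathcal P}\mathbb E_p[h(x_M,\xi)]}{\inf_x\max_{p\in\mathcal P}\mathbb E_p[h(x,\xi)]},$$
with $0/0=1$. The *correlation gap* of a function $f$ is $\max_{p\in\mathcal P}\mathbb E_p[f]/\mathbb E_{\hat p}[f]$.

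For $q=1$ these are the quantities of Agrawal et al. (2012).

### 1.2. Our Results

- *Upper bound via cost sharing.* For monotone costs with a $\beta$-cost-sharing scheme, POC is at most $C_\delta\,\beta\ln(2\beta)(2+\delta)^q$, where $C_\delta$ depends only on $\delta>0$.
- *Lower bound.* For $q\ge2$, the supremum of POC over this class is at least $\beta2^{q-2}$. The examples use long horizons and time-varying transitions. For fixed $\beta$, the worst price is therefore $(2+o(1))^q$.
- *Longer windows.* For binary demands with known laws on windows of length $r+1$, the worst correlation gap of the order-$r$ Markov model over monotone submodular costs is $2^{(1+o(1))2^r}$. The independent model, which uses less information, never underestimates such a cost by more than $e/(e-1)$.
- *Other problems.* We obtain guarantees independent of the horizon for Markov policies with monotone submodular rewards and for multidimensional matching through a bounded number of terminals.

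Section 2 proves the upper bound, §3 gives the lower bound, and §4 contains the applications.

## 2. Upper Bounds on POC

**Definition 2** (Agrawal et al. 2012). A *$\beta$-cost-sharing scheme* for $f$, where $\beta\ge1$, consists of functions $\chi_i(\xi)\ge0$ such that $\chi_i$ is nonincreasing in every $\xi_j$ with $j\ne i$, and
$$f(\xi)/\beta\le\sum_i\chi_i(\xi)\le f(\xi).$$

**Theorem 1.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. If $h(x,\cdot)$ is nonnegative, nondecreasing, and has a $\beta$-cost-sharing scheme for every feasible $x$, then POC and the correlation gap of each $h(x,\cdot)$ are at most*
$$\kappa(\beta,q):=C_\delta\,\beta\ln(2\beta)\,(2+\delta)^q.$$

**Corollary 1.** *For nonnegative, nondecreasing, submodular costs, $\mathrm{POC}\le\kappa(1,q)$.*

To derive the corollary, write $0$ for the least element of each domain. Give component $i$ the share $f(\xi_1,\dots,\xi_i,0,\dots,0)-f(\xi_1,\dots,\xi_{i-1},0,\dots,0)$, and add $f(0)$ to the first share. By submodularity, this is a 1-cost-sharing scheme.

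We first restate the theorem for flows and treat the indicator of hitting a set. We then use induction on the number of vertices per layer. The induction combines three familiar devices: buying a sampled structure in advance (Gupta et al. 2004), shifting (Hochbaum and Maass 1985), and region growing (Leighton and Rao 1999).

### 2.1. Bounding POC via Flows

A *layered graph* $G$ has finite arc layers $E_1,\dots,E_n$ and vertex layers $V_0,\dots,V_n$, with $V_0=V_n=\varnothing$. An arc of $E_t$ may have a tail in $V_{t-1}$ and may have a head in $V_t$. The *width* is $\max_t|V_t|$. A *path* runs from an arc without a tail to an arc without a head, and is identified with its set of arcs. Paths may therefore start and end in any layer.

A *flow* $w\ge0$ has equal inflow and outflow $m(v)$ at each vertex $v$. A *decomposition* of $w$ is a measure on paths that gives mass $w(e)$ to the paths containing $e$. For any measure $\nu$ on paths, write $\nu[K]$ for the mass of the paths that meet the arc set $K$.

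The forward and backward walks from a vertex of positive mass choose arcs in proportion to $w$. The *Markov decomposition* is
$$\mu(\pi)=\prod_{e\in\pi}w(e)\Big/\prod_{v\text{ on }\pi}m(v),$$
with $\mu(\pi)=0$ if $\pi$ has an arc of zero flow. Given that the path uses a specified vertex or arc, its past and future are independent backward and forward walks. This independence characterizes $\mu$ among decompositions. We write $\mathbb P_e$ for its conditional law given $e\in\pi$.

A *share function* is a function $g(S)=\sum_{e\in S}\chi_e(S)$ on arc sets, where $\chi_e(S)\ge0$ is nonincreasing in $S\ni e$. It is subadditive but need not be monotone.

**Theorem 2.** *Let $G$ have width at most $q$. Let $f$ be a function on paths and $g$ a share function such that $g(\pi)\le f(\pi)\le\beta g(W)$ whenever $W\supseteq\pi$. Then every decomposition $\nu$ of a flow satisfies $\int f\,d\nu\le\kappa(\beta,q)\int f\,d\mu$.*

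*Proof of Theorem 1 from Theorem 2.* Let $V_i$ consist of the regimes, for $0<i<n$, and let $E_i$ consist of the triples in the support of $p_i$, with flow $p_i$. The members of $\mathcal P$ are decompositions, and $\hat p=\mu$.

Order each arc layer totally, compatibly with the demand values. For an arc set $S$, let $\xi(S)_i$ be the demand on its highest arc in $E_i$, or $0$ if there is none. Give that arc the share $\chi_i(\xi(S))$ and give the other arcs zero. Cross-monotonicity makes the total $g$ a share function. If $W$ contains a path, it meets every layer, so $g(W)=\sum_i\chi_i(\xi(W))$. Budget balance and monotonicity now give the hypothesis of Theorem 2, which bounds the correlation gap. Finally, for every feasible $x$,
$$\max_p\mathbb E_p[h(x_M,\xi)]\le\kappa\,\mathbb E_{\hat p}[h(x_M,\xi)]\le\kappa\,\mathbb E_{\hat p}[h(x,\xi)]\le\kappa\max_p\mathbb E_p[h(x,\xi)].\qquad\square$$

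### 2.2. Proof for Hitting Events

**Lemma 1.** *There is an absolute constant $A$ such that $\nu[K]\le A2^q\mu[K]$ for every decomposition $\nu$ of a flow on a graph of width at most $q$ and every arc set $K$.*

*Proof.* Discard arcs and vertices without flow. Label each vertex $v$ by the probability $\varphi(v)$ that the forward walk from $v$ meets $K$. Label missing heads and tails by $0$.

An arc outside $K$ makes one *step*, from its tail label to its head label. An arc in $K$ makes two, from its tail label to $1$ and then from $1$ to its head label. Each step has the weight of its arc. Every path thus travels from $0$ to $0$, and visits $1$ if it meets $K$. The steps leaving a given vertex have weighted mean increment zero, and all other steps start at $0$ or $1$.

Sum the identity $(y-x)^2=y^2-x^2-2x(y-x)$ over all steps $x\to y$, with their weights. The terms $y^2-x^2$ telescope. The last term contributes only through the second steps of arcs in $K$. Classifying paths by their last arc in $K$, we get
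$$\sum w\,(y-x)^2=2\sum_{e\in K}w(e)\bigl(1-\varphi(\text{head of }e)\bigr)=2\mu[K].\tag{1}$$

For an open interval $J=(a,b)\subseteq(0,1)$ and a window $I=[s,t]$ of arc layers, define
$$Q(J,I)=\sum_{\text{steps }x\to y\text{ in }I}2w\int_{J\cap[x\wedge y,\,x\vee y]}|y-z|\,dz.$$
This is additive in $J$ and in $I$, and $Q((0,1),[1,n])$ equals (1). Let $U(J,I)$ be the $\nu$-mass of paths that, within $I$, travel from a label at most $a$ to a label at least $b$. Call $V_s,\dots,V_{t-1}$ the inner layers of $I$.

We claim that if each inner layer has at most $k$ vertices with labels in $J$, then
$$U(J,I)\le A_k\frac{Q(J,I)}{|J|^2},\qquad A_0=1,\quad A_k=\frac{2A_{k-1}}{(1-(k+1)^{-2})^2}+64k(k+1)^4.\tag{2}$$
For $k=0$, every crossing contains a single step over $J$. That step contributes at least $w|J|^2$ to $Q$, which proves the claim.

For $k\ge1$, put $\eta=|J|/(4(k+1)^2)$ and $J'=(a+\eta,b-\eta)$. Say that $c\in J'$ is *guarded* in a subwindow $I'$ if every inner layer of $I'$ has a label in $(c-\eta,c+\eta)$. In that case, each of the at most two components of $J'\setminus[c-\eta,c+\eta]$ contains at most $k-1$ labels per inner layer. Their lengths sum to at least $|J|-4\eta$, and a path that crosses $J'$ crosses each of them. Multiply their induction bounds by the squared lengths and add, to obtain
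$$U(J',I')\le\frac{2A_{k-1}Q(J,I')}{(|J|-4\eta)^2}.\tag{3}$$
This proves (2) if some $c$ is guarded in $I$. Assume that none is.

For $c\in J'$, choose a piecewise quadratic $C^1$ function $u\ge0$, supported on $[c-\eta,c+\eta]$, with $u(c)=\eta^2/2$ and $|u''|\le2$. Both $u$ and $u'$ vanish at $0$ and $1$. The change in $\sum_{v\in V_t}m(v)u(\varphi(v))$ across an arc layer is therefore
$$\sum w\,\bigl(u(y)-u(x)-u'(x)(y-x)\bigr),$$
summed over the steps of that layer. By Taylor's formula, its absolute value is at most the layer's contribution to $Q(J,\cdot)$. Hence, if $v$ has label $c$ and another layer has no label in $(c-\eta,c+\eta)$, then
$$m(v)\le2Q(J,I'')/\eta^2,\tag{4}$$
where $I''$ is the window between the two layers.

Let $t_1$ be the first inner layer. Given $t_j$, let $m_j$ and $c_j$ be the mass and label of the heaviest vertex of $V_{t_j}$ with label in $J'$. If there is none, take $m_j=0$ and any $c_j\in J'$. Let $t_{j+1}$ be the next inner layer with no label in $(c_j-\eta,c_j+\eta)$, and stop if there is no such layer.

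Inequality (4) bounds all but the last $m_j$ using disjoint windows. It also bounds the last, because its $c_j$ is not guarded in $I$. Thus $\sum_jm_j\le4Q(J,I)/\eta^2$.

The layers $t_j$ split $I$ into subwindows, each of which has a guarded point. A minimal crossing of $J'$ either lies in one subwindow or passes a vertex with label in $J'$ in some $V_{t_j}$. Summing (3) bounds the first kind, and the second kind has mass at most $k\sum_jm_j$. This proves (2).

Since $\prod_{k\ge1}(1-(k+1)^{-2})=1/2$ and $\sum_k k(k+1)^42^{-k}<\infty$, we have $A_k=O(2^k)$. The lemma follows from (1) and (2). $\square$

### 2.3. Deleting Vertices

For a vertex set $D$, the graph $G-D$ is obtained by removing $D$ and keeping all arcs. Each path of $G$ breaks into *pieces*, which are paths of $G-D$. A measure $\nu$ induces a measure $\nu_D$ on pieces, and $\mu_D$ is the Markov decomposition of $w$ in $G-D$. If a path $\alpha\sigma\omega$ has $\sigma$ as a piece, then
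$$\mu(\alpha\sigma\omega)=\mu_D(\sigma)\Pr(\alpha)\Pr(\omega),\tag{5}$$
where the probabilities refer to the backward and forward walks in $G$ from the ends of $\sigma$.

The induction will change the flow, so we retain only one property of $\nu$. Let $K$ be a set of arcs of positive flow. A measure $\nu$ on paths is *dominated on $K$* if
$$\nu_D[K']\le2^{\operatorname{width}(G-D)}\mu_D[K']\quad\text{for all }D\text{ and all }K'\subseteq K.$$
Domination passes from $\nu$ to $\nu_D$. By Lemma 1, $\nu/A$ is dominated whenever $\nu$ is a decomposition.

For $0<p\le1$, let $g_p(S)$ be the minimum of $\mathbb E[g(W)]$ over random arc sets $W$ that contain each member of $S$ with probability at least $p$. Let $\Gamma_p(G,w,K)$ be the least constant such that
$$\int g_p(\pi\cap K)\,d\nu\le\Gamma_p(G,w,K)\,\Phi,\qquad\Phi:=\int_{\pi\cap K\ne\varnothing}g(\pi)\,d\mu,\tag{6}$$
for all share functions $g$ and all $\nu$ dominated on $K$. Fix $0<\varepsilon<1/4$.

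**Lemma 2.** *Suppose $\mathbb P_e(\pi\text{ meets }F)\le\varepsilon$ for all $e\in K$. The restriction $\mu'$ of $\mu$ to paths avoiding $F$ is the Markov decomposition of a flow $w'$. If $\nu$ is dominated on $K$ for $w$, then $(1-2\varepsilon)\nu$ is dominated on $K$ for $w'$.*

*Proof.* The restriction preserves independence of past and future, which gives the first assertion. Consider a piece meeting $K'$ in a path that meets $F$. The path meets $F$ either at or after the piece's first arc in $K'$, or before its last arc in $K'$. Being the first such arc depends only on the past, and being the last depends only on the future. Each possibility therefore accounts for mass at most $\varepsilon\mu_D[K']$. Hence $\mu'_D[K']\ge(1-2\varepsilon)\mu_D[K']$. $\square$

Shares can rise when a path is broken, so we must restore a past and a future to each piece. Let $Z$ and $X_e\ni e$, one for each arc $e$, be jointly distributed random arc sets. Put $X(S)=\bigcup_{e\in S}X_e$ and
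$$g'(S)=\mathbb E\sum_{a\in X(S)}\chi_a(X(S)\cup Z).$$
This is a share function. Indeed, fix an order of the arcs and assign the term of $a$ to the first $e\in S$ with $a\in X_e$. As $S$ grows, $e$ receives fewer terms and each term decreases.

For a path meeting $K$, let $W'$ be the union of optimal random sets for $g'_p(\sigma\cap K)$ over its pieces $\sigma$, chosen independently of $X$ and $Z$. The set $Z\cup X(W')$ has expected $g$-value at most $\mathbb E[g(Z)]+\mathbb E[g'(W')]$. Therefore
$$\int g_p(\pi\cap K)\,d\nu\le\nu[K]\,\mathbb E[g(Z)]+\int g'_p(\sigma\cap K)\,d\nu_D.\tag{7}$$

**Lemma 3.** *Suppose $\mathbb P_e(\pi\text{ visits }D\text{ after }e)\le\varepsilon$ for all $e\in K$. Let $w'$ be the flow on $G-D$ carried by the last pieces of the $\mu$-paths. Then*
$$\Gamma_p(G,w,K)\le(1-2\varepsilon)^{-1}\Gamma_p(G-D,w',K).$$
*Under $w'$, the past of each $e\in K$ is distributed as its old past stopped at $D$. The same statements hold with time reversed.*

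*Proof.* Take $Z=\varnothing$. If the tail of $e$ is in $D$ and has positive mass, let $X_e$ consist of $e$ and a backward walk in $G$ from that tail. Otherwise let $X_e=\{e\}$.

Apply Lemma 2 in $G-D$, forbidding the arcs whose heads were in $D$. This conditions only on the future and produces $w'$. By (5), the integral of $g'$ over the remaining pieces that meet $K$ is at most $\Phi$, since each path has one last piece. Now use (7). $\square$

**Lemma 4.** *If $G$ has width at most $q$ and $m(z)\ge m_0>0$ for all $z\in D$, then*
$$\Gamma_p(G,w,K)\le\frac{2^{q+1}\mu[K]}{\varepsilon m_0}+\frac{\Gamma_p(G-D,w,K)}{1-\varepsilon}.$$

*Proof.* Let $\varphi(z)$ be the probability that the forward walk from $z$ meets $K$. Call $z\in D$ a *hub* if $\varphi(z)\ge\varepsilon$. Sample the following objects independently.

- For $z\in D$, let $\lambda_z^-$ be a backward walk from $z$, stopped at the first earlier hub.
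- For a hub $z$, let $\lambda_z^+$ be a forward walk conditioned to meet $K$. Truncate it at the next hub if it meets $K$ after that hub, and otherwise keep all of it.
- For $z\in D$, let $\tau_z$ be a forward walk conditioned to avoid $K$. If $z$ is a hub, then with probability $\varphi(z)$ set $\tau_z=\varnothing$ instead.

Concatenating the backward links gives a backward walk $\alpha_z$ from each $z\in D$. Concatenating the forward links gives a walk $\omega_z$ from each hub, distributed as a forward walk conditioned to meet $K$. To see this, note that given a truncation at a hub, the discarded remainder has exactly that conditional law at the hub.

Let $Z$ be the union of $\lambda_z^-\cup\lambda_z^+$ over all hubs. It contains $\alpha_z\omega_z$ for each hub, so
$$\mathbb E[g(Z)]\le\sum_{z\text{ hub}}\mathbb E\sum_{a\in\lambda_z^-\cup\lambda_z^+}\chi_a(\alpha_z\omega_z).$$
The path $\alpha_z\omega_z$ meets $K$, and equals a given $\pi$ with probability at most $\mu(\pi)/(\varepsilon m_0)$. For given $\pi$ and $a\in\pi$, only two hubs can contribute: the first hub after $a$, and the last hub before $a$ that is followed by an arc of $K$. Thus
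$$\mathbb E[g(Z)]\le2\Phi/(\varepsilon m_0).\tag{8}$$

Let $X_e$ consist of $e$, of $\tau_v$ if its head $v$ is in $D$, and of $\lambda_u^-$ if its tail $u$ is in $D$ and is not a hub. Consider a piece $\sigma$ from $u$ to $v$ that meets $K$. Continue it backward by $\alpha_u$, and forward by $\tau_v$, or by $\omega_v$ when $\tau_v$ is empty. No continuation is needed at an end that is already missing in $G$. The resulting path $\pi$ lies in $X(\sigma)\cup Z$, so
$$g'(\sigma)\le\mathbb E\sum_{a\in X(\sigma)}\chi_a(\pi).$$

The two continuations are independent. If $v$ is a hub, the forward one has exactly the law of the forward walk. Otherwise it avoids $K$ and has density at most $1/(1-\varepsilon)$ with respect to that law. By (5), when we integrate against $\mu_D$, each pair $(\sigma,\pi)$ receives weight at most $\mu(\pi)/(1-\varepsilon)$.

The pair determines $X(\sigma)$. This segment of $\pi$ starts at the last hub at or before the start of $\sigma$, or at the start of $\pi$ if there is none. If $\sigma$ is the last piece meeting $K$, the segment runs to the end of $\pi$. Otherwise the pair has positive weight only if $\sigma$ ends at a hub, and the segment ends there. For fixed $\pi$, these segments are disjoint. Hence
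$$\int_{\sigma\cap K\neq\varnothing}g'\,d\mu_D\le\Phi/(1-\varepsilon).$$
Combine this with (7), (8), and $\nu[K]\le2^q\mu[K]$. $\square$

### 2.4. Dividing the Arcs into Groups

We next divide the arcs so that, for each part, the preceding lemmas remove a vertex from every layer.

**Definition 3.** In a graph of width at most $q$, a *$\Lambda$-group* consists of arc sets $K,F$ and vertex sets $D^-,D^0,D^+$ with the following properties.

(a) Every nonempty vertex layer meets $D^-\cup D^0\cup D^+$.

(b) Each $e\in K$ has positive flow and *failure probability* at most $\varepsilon$. This is the $\mathbb P_e$-probability that $\pi$ meets $F$, visits $D^+$ after $e$, or visits $D^-$ before $e$.

(c) For each $z\in D^0$, the paths through $z$ that avoid $F$ have $\mu$-mass at least $\mu[K]/(\Lambda q)$.

A path *belongs* to the group if it meets $K$ and avoids $F$.

**Lemma 5.** *There is a constant $\Lambda$, depending only on $\varepsilon$, such that every flow on a graph of width at most $q$, with $q\ge1$, has a random finite family of $\Lambda$-groups with two properties. Each arc of positive flow lies in some $K$ with probability at least $1-\varepsilon$. Each path belongs to at most two groups.*

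*Proof.* Put vertices of zero mass into every $D^+$, and otherwise ignore vertices and arcs without flow. Choose integers $\ell$, $L$, and $H$, depending only on $\varepsilon$, with
$$2^{2-\ell}\le\varepsilon/2,\qquad L\ge4\ell/\varepsilon,\qquad H\ge4L/\varepsilon.$$
Put $\eta_k=8^{k-2L}\varepsilon/2$.

*Step 1: Blocks and cells.* Call $[s,t]\subseteq[1,n]$ *forward stable* if $s=t$, or if the walk from some vertex of $V_s$ reaches $V_t$ with probability at least $1/2$. By averaging, its subintervals are forward stable too. Partition $[1,n]$ greedily from the left into maximal forward stable intervals. From any vertex in the first layer of one interval, the walk reaches the first layer of the next with probability less than $1/2$.

Partition $[1,n]$ symmetrically, from the right, into backward stable intervals. The intervals of the common refinement are called *blocks*. They are stable in both directions.

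Collect the forward intervals into runs of $L$, with a uniformly random offset, and discard those in the last $\ell$ positions of each run. Do the same for the backward intervals, discarding those in the leftmost $\ell$ positions. A *cell* is a nonempty intersection of the retained parts of a forward run and a backward run. It consists of at most $2L$ blocks. An index $t$, and with it $E_t$, lies in no cell with probability at most $2\ell/L\le\varepsilon/2$.

For a cell, let $F^*$ consist of the arc layers after its forward run and before its backward run. To reach $F^*$ from the cell, a walk must traverse at least $\ell-1$ of the discarded intervals. Given any nonempty portion of the path in the cell's arc layers, it therefore meets $F^*$ with probability at most $2^{2-\ell}\le\varepsilon/2$.

A path that meets the cell and avoids $F^*$ has its first arc in the backward run and its last arc in the forward run. This can happen for only one cell.

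*Step 2: Recursion within a cell $[a,b]$.* A node of the recursion carries arc sets $S,F$, vertex sets $D^-,D^+$, and a run of consecutive *open* blocks. At depth $k$ we maintain two invariants:

- Every nonempty vertex layer outside the open blocks meets $D^-\cup D^+$.
- Every $e\in S$ has failure probability at most $\eta_k$.

At the root, $S=E_a\cup\dots\cup E_b$, $F=\varnothing$, and all blocks of the cell are open. The vertex layers before $a$ go into $D^+$ and those after $b$ go into $D^-$. Both invariants hold.

A node without open blocks outputs a group with $K=S$ and $D^0=\varnothing$.

At any other node, consider for each open block the $\mu$-mass of the paths that avoid $F$ and visit all its vertex layers. Choose a block $B=[s,t]$ for which this mass $M$ is least. Define
$$\psi^+(e)=\mathbb P_e(\pi\text{ has an arc in a layer}>t),\qquad\psi^-(e)=\mathbb P_e(\pi\text{ has an arc in a layer}\le s),$$
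and let $C_0$ be the set of $e\in S$ for which both numbers are at least $2\eta_k$. We claim that
$$M\ge\eta_k^2\,\mu[C_0].\tag{9}$$
From any $e\in C_0$ onward, the path avoids $F$ and ends after $t$ with probability at least $\eta_k$. Apply this at the first arc in $C_0$. It follows that paths of total mass at least $\eta_k\mu[C_0]$ meet $C_0$, end after $t$, and avoid $F$ from their last arc in $C_0$ onward. Condition on that last arc and its future. With probability at least $\eta_k$, the past avoids $F$ and starts by layer $s$. This proves (9).

Grow the increasing sets
$$C_{j+1}=\{e\in S:\mathbb P_e(\pi\text{ meets }C_j)\ge\eta_k\}.$$
From each arc of $C_{j+1}$, either the future or the past, including the arc itself, meets $C_j$ with probability at least $\eta_k/2$. Conditioning on the first arc of the former kind, and on the last arc of the latter kind, gives
$$\mu[C_{j+1}]\le(4/\eta_k)\,\mu[C_j].\tag{10}$$

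Choose $j$ uniformly from $\{0,\dots,H-1\}$. Output a group with $K=C_j$ and the current $F,D^-,D^+$. For $D^0$, take in each nonempty layer of the open blocks the vertex carrying the largest mass of $F$-avoiding paths. That mass is at least $M/q$. Discard $C_{j+1}\setminus C_j$, and divide $S\setminus C_{j+1}$ between two children.

The left child receives the arcs with $\psi^+(e)<2\eta_k$ and the open blocks to the left of $B$. It adds $K$ and all arc layers after $t$ to $F$. It adds to $D^+$ every vertex from which the path ends in an arc layer after $t$ with probability at least $1/2$. By stability of $B$, these vertices meet every nonempty layer from $s$ onward.

For an arc $e$ of this child, the path meets $K$ with probability less than $\eta_k$. It ends after $t$ with probability less than $2\eta_k$. It visits a new vertex of $D^+$ after $e$ with probability at most $2\psi^+(e)<4\eta_k$. The new failure probability is thus at most $8\eta_k=\eta_{k+1}$.

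The right child receives the remaining arcs, which satisfy $\psi^-(e)<2\eta_k$, and the open blocks to the right of $B$. It adds $K$ and all arc layers up to $s$ to $F$, and enlarges $D^-$ symmetrically. The invariants hold for the same reasons.

*Step 3: Verification.* The depth is at most $2L$. An arc is therefore discarded in Step 2 with probability at most $2L/H\le\varepsilon/2$. Together with Step 1, this proves the covering property.

Add $F^*$ to the forbidden set of every group of the cell. Properties (a) and (b) follow from the invariants and Step 1. The event that a path visits $z\in D^0$ and avoids the old $F$ is determined by its arcs in the cell. Adding $F^*$ thus leaves at least half of its mass. By (9) and (10), property (c) holds with $\Lambda=2\eta_0^{-2}(4/\eta_0)^H$.

Finally, fix a path. It belongs to groups of at most one cell. In that cell, the nodes whose forbidden sets it avoids form a rooted subtree. Any node to whose group it belongs is a leaf of this subtree, because both children forbid $K$. The subtree branches at a node only if all arcs of the path lie in the layers of the block chosen there. Blocks are disjoint and each is chosen once, so the subtree has at most two leaves. $\square$

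### 2.5. Proof for General Costs

*Proof of Theorem 2.* Let $\gamma_q$ be the supremum of $\Gamma_p(G,w,K)$ over all instances of width at most $q$, with $p=(1-\varepsilon)^q$. At width zero every path is a single arc, and domination gives $\gamma_0\le1$.

Let $q\ge1$ and $p'=(1-\varepsilon)^{q-1}$, and let $\nu$ be dominated on $K_0$. Take the groups of Lemma 5 and replace each $K$ by $K\cap K_0$, omitting empty sets. This preserves (a)–(c) and the bound of two groups per path.

For each group, apply Lemma 2 to $F$, Lemma 4 to $D^0$, Lemma 3 to what remains of $D^+$, and the reversed Lemma 3 to what remains of $D^-$, in that order. Property (c) supplies $m_0=\mu[K]/(\Lambda q)$. By (b), the hypotheses of Lemma 3 hold after conditioning on avoiding $F$. They persist because the intervening deletions only stop the relevant walks earlier. By (a), the final graph has width at most $q-1$. We obtain
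$$\int g_{p'}(\pi\cap K)\,d\nu\le\frac{\gamma_{q-1}+2^{q+1}q\Lambda/\varepsilon}{(1-2\varepsilon)^4}\int_{\pi\text{ belongs to the group}}g\,d\mu.$$

Draw the groups at random and take the union of the corresponding random covers. It contains each arc of $\pi\cap K_0$ with probability at least $(1-\varepsilon)p'$. Since $g$ is subadditive and each path belongs to at most two groups,
$$\gamma_q\le c\left(\gamma_{q-1}+2^{q+1}q\Lambda/\varepsilon\right),\qquad c=2(1-2\varepsilon)^{-4}.$$
As $c\ge2$, this gives $\gamma_q\le(1+4q^2\Lambda/\varepsilon)c^q$.

Now let $\nu$ be a decomposition and $p=(1-\varepsilon)^q$. Apply (6) to $\nu/A$, with $K$ the set of all arcs of positive flow, to get
$$\int g_p\,d\nu\le A\gamma_q\int g\,d\mu\le A\gamma_q\int f\,d\mu.$$
For a path $\pi$, let $W$ be the union of $k=\lceil\ln(2\beta)/p\rceil$ independent optimal random sets for $g_p(\pi)$. It misses each arc of $\pi$ with probability at most $1/(2\beta)$. Therefore
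$$f(\pi)\le\beta\,\mathbb E[g(W\cup\pi)]\le\beta\,\mathbb E\Bigl[g(W)+\sum_{e\in\pi\setminus W}\chi_e(\pi)\Bigr]\le\beta k\,g_p(\pi)+\tfrac12f(\pi).$$
Hence $\int f\,d\nu\le2\beta kA\gamma_q\int f\,d\mu$. Choosing $\varepsilon$ so that $c/(1-\varepsilon)<2+\delta$ completes the proof. $\square$

## 3. Lower Bounds

**Theorem 3.** *Let $q\ge2$ and $\beta\ge1$. Over all horizons, marginals, and costs allowed in Theorem 1, the suprema of the correlation gap and of POC are at least $\beta2^{q-2}$. Binary demands suffice. For $\beta=1$, the bound on the gap is approached by $f(\xi)=\max_i\xi_i$.*

The construction sends mass between two regimes through a third. The Markov model forgets which way the mass in the middle was traveling, and returns half of it to its origin.

An *exchange of size $c$* between regimes $\mathsf A$ and $\mathsf B$ is a finite measure on regime sequences of some common length with two properties. At both the start and the end, all mass is in these two regimes, in the same amounts. Exactly $c$ units that start in each end in the other. Its *Markov version* is the Markov measure with the same consecutive-pair marginals.

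Exchanges can be concatenated, and at each junction we may prescribe which $c$ units of each regime will move. The Markov version of a concatenation composes the individual kernels. There, the mass that moves is chosen independently of its history.

**Lemma 6.** *Let $\mathsf A,\mathsf B$ have masses $a,b$, let $0<c<\min(a,b)$, and let $\rho>2^{-k}$ for an integer $k\ge0$. Using $k$ auxiliary regimes, one can make an exchange of size $c$ whose Markov version has size at most $\rho c$. Each time step moves mass within only one pair of regimes.*

*Proof.* For $k=0$, exchange in a single step. For $k\ge1$, choose $\rho'\in(2^{1-k},2\rho)$, a mass $0<d<a-c$, and an integer $N$ with $\eta=c/N<d$.

Move mass $d$ from $\mathsf A$ to a new regime $\mathsf C$. Then perform $N$ rounds. Each consists of an exchange of size $\eta$ between $\mathsf C$ and $\mathsf B$, followed by one between $\mathsf A$ and $\mathsf C$. Both come from the induction hypothesis with $\rho'$ and use the other $k-1$ auxiliary regimes. Finally, merge $\mathsf C$ into $\mathsf A$.

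Color the mass that starts in $\mathsf A$ red and the rest blue. In each round, trade red mass in $\mathsf C$ for blue mass in $\mathsf B$, and then trade that blue mass for red mass in $\mathsf A$. This is possible because $a-d>c$ and $b>c$. It gives an exchange of size $c$.

In the Markov version, each small exchange has size at most $\rho'\eta$. Suppose the red fraction of $\mathsf C$ is $x$ at the start of a round. Then $\mathsf B$ gains at most $\rho'\eta x$ red mass, and the fraction remains at least $x-\rho'\eta/d$. Next, $\mathsf A$ loses at most $\rho'\eta(1-x+\rho'\eta/d)$ red mass.

Let $X$ be the total net red gain of $\mathsf B$ and $Y$ the total net red loss of $\mathsf A$ during the rounds. Adding the two estimates over all rounds gives
$$X+Y\le\rho'c\,(1+\rho'\eta/d).$$
Also $X-Y\le d$, because the red mass in $\mathsf C$ stays nonnegative. Taking $d$ small and then $N$ large gives $X\le\rho c$. $\square$

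*Proof of Theorem 3.* Fix $\rho>2^{2-q}$ and an integer $N\ge2$. Put $c=1/(N+2)$, $a=Nc$, and $b=2c$. Concatenate $N$ exchanges from Lemma 6, and inspect the regime after each. Every time, send to $\mathsf B$ mass that started in $\mathsf A$ and has not been sent before. The probability of finding $\mathsf B$ at some inspection is at least $Nc$. In the Markov version it is at most $2c+N\rho c$.

At each inspection, hold the regime fixed and introduce two batches of $d$ binary demands each, where $d$ is now a large integer. In regime $\mathsf A$ all are zero. In regime $\mathsf B$, one batch, chosen uniformly, consists of ones and the other of zeros. All other demands are zero.

Let $f(0)=0$. Let $f(\xi)=\beta$ if some batch consists of ones, and let $f(\xi)=1$ otherwise. This function is nondecreasing, and it equals $\max_i\xi_i$ when $\beta=1$. The shares $\xi_i/\sum_j\xi_j$, taken to be zero at $\xi=0$, form a $\beta$-cost-sharing scheme.

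The true expectation of $f$ is at least $\beta Nc$. Under $\hat p$, the demands in regime $\mathsf B$ are independent fair bits, so
$$\mathbb E_{\hat p}[f]\le2c+N\rho c+2\beta N2^{-d}.$$
Letting $d\to\infty$, then $N\to\infty$, and then $\rho\downarrow2^{2-q}$ proves the bound on the gap.

For POC, we use the device of Agrawal et al. (2012, Lemma 6). Offer two decisions, one with cost $f$ and one with a constant cost slightly above $\mathbb E_{\hat p}[f]$. The Markov model selects the first, so POC is arbitrarily close to the gap. $\square$

## 4. Applications

### 4.1. Stochastic Facility Location and Steiner Tree

**Proposition 1.** *With $q$ regimes, POC is at most $\kappa(3,q)$ for two-stage metric uncapacitated facility location and at most $\kappa(2,q)$ for two-stage Steiner tree.*

*Proof.* For a fixed first-stage decision, the optimal second-stage cost is nondecreasing in the set of clients. It has a cross-monotonic scheme with $\beta=3$ for facility location (Pál and Tardos 2003) and $\beta=2$ for Steiner tree (Könemann et al. 2005). Add the first-stage cost to one share and apply Theorem 1. $\square$

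### 4.2. Marginals on Sliding Windows

Suppose demands are binary and the planner knows the joint law of every $r+1$ consecutive demands, where $r\ge1$. She uses the Markov chain of order $r$ with these marginals.

**Proposition 2.** *Over all horizons, window marginals, and nonnegative nondecreasing submodular costs, the worst correlation gap and the worst POC lie between $2^{2^r-2}$ and $C_\delta(2+\delta)^{2^r}$.*

*Proof.* For the upper bound, let the regime be the last $r$ demands, padded with zeros at the start.

For the lower bound, regard the last $r$ demands as a register in which $\xi_t$ overwrites position $t\bmod r$. The window marginals are the laws of consecutive register contents. Setting $\xi_t=\xi_{t-r}$ leaves the register unchanged, so we can wait for any desired position. We can thus move mass between any two words that differ in one bit. In particular, we can transpose them, and these transpositions generate all permutations of $\{0,1\}^r$.

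Simulate the exchanges in the proof of Theorem 3 with $q=2^r$. Before each step, permute the words so that the two regimes involved differ in one bit. These deterministic relabelings act in the same way on the true process and on its Markov version. At each inspection, relabel $\mathsf A$ as the all-zero word and $\mathsf B$ as the all-one word, take one idle step, and mark its demand. Let $f$ be the maximum of the marked demands. The estimates and the two decisions from the proof of Theorem 3 apply. $\square$

### 4.3. Markov Policies for Submodular Rewards

**Proposition 3.** *Consider a finite-horizon Markov decision process with $q$ states and finitely many actions. Let the reward be a nonnegative monotone submodular function of the set of states and actions visited. For every history-dependent policy, some randomized time-dependent Markov policy earns at least a $1/\kappa(1,q)$ fraction of its expected reward.*

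*Proof.* Use the transitions $(s,a,s')$ at each time as arcs, with their probabilities under the given policy as the flow. Following Derman and Strauch (1966), choose each action with its conditional probability given the time and the state. This Markov policy has trajectory law $\mu$.

The reward $f$ is monotone and submodular on arc sets. Give each $e\in S$ its marginal value in a fixed order, plus $f(\varnothing)/|S|$. Theorem 2 then applies with $\beta=1$. $\square$

### 4.4. Multidimensional Matching with Terminals

There are $T$ items in each of $n$ stages. An item of stage $i$ has a value in $\Omega_i$, an entry terminal, and an exit terminal. Between consecutive stages there are at most $q$ terminals, each with equally many arriving and departing items. We must partition the items into $T$ chains that respect the terminals, maximizing the sum of $f$ over their value vectors. For $q=1$ this is the multidimensional matching problem of Agrawal et al. (2012).

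**Proposition 4.** *If $f$ is nonnegative, nondecreasing, and has a $\beta$-cost-sharing scheme, then independent uniformly random matchings at the terminals give a $1/\kappa(\beta,q)$ approximation in expectation.*

*Proof.* Treat terminals as regimes, and let $p_i$ be the law of a uniform item of stage $i$. A uniform chain from an optimal partition has a law in $\mathcal P$. A uniform chain from the random partition has law $\hat p$. Apply Theorem 1. $\square$

## 5. Conclusions

For monotone costs on finite domains, cost sharing limits the price of the correlations that a regime-switching model omits, however long the horizon and however rare the regimes. For fixed $\beta$, the worst price is $(2+o(1))^q$. The maximum of binary demands is already as bad as any such cost, to exponential order.

Our constant $C_\delta$ is large, and we have not determined whether the exact order is $\beta2^q$. The lower bound also relies on transitions that change with time. Whether stationary marginals allow a bound polynomial in $q$ remains open.
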